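# The Number of Hidden Nodes for Approximately Classifying a Given Bounded Polyhedral Set by a Two-Layered Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the hidden layer of a two-layered perceptron, with hard limiting nodes and unrestricted weights, must grow if it is to classify a given bounded polyhedral set up to a volume $\varepsilon$. For every such set $V$, in every dimension, the minimal number of hidden nodes is $(\log 1/\varepsilon)^{\alpha(V)+o(1)}$. The exponent $\alpha(V)$ is given to any accuracy by finite linear programs, and every non-negative rational number is the exponent of some set in some dimension. A set that cannot be classified exactly, even after changing a null set, needs at least a constant times $\log\log(1/\varepsilon)$ nodes. In the plane precisely four rates occur: the number is bounded, or it is the $(1+o(1))$-th power of $\log\log(1/\varepsilon)$, of $\log(1/\varepsilon)$, or of $\log^2(1/\varepsilon)$.

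**Keywords:** Classification, Two-Layered Perceptrons, Number of Hidden Nodes, Hyperplane Arrangements

## 1 Introduction

Zwietering, Aarts and Wessels [15] gave a necessary and a sufficient condition for a polyhedral set to be classified exactly by a two-layered perceptron (2-LP). They also observed that, for a set violating their necessary condition, the number $L_\varepsilon$ of hidden nodes needed for an error $\varepsilon$ tends to infinity. For two planar sets they reported $L_\varepsilon=O(\log 1/\varepsilon)$ and $L_\varepsilon=O(1/\varepsilon)$. Their stated aim was the minimal number of hidden nodes for a *given* set.

Are some sets really harder to approximate than others, and what in the geometry of a set decides this? We answer both questions for all bounded polyhedral sets. Each has its own exponent, which equals a combinatorial invariant of the set. The exponent need not be an integer: some set in $\mathbb R^4$ needs $(\log 1/\varepsilon)^{1/2+o(1)}$ nodes. Our lower bounds place no restriction on the weights or on the hyperplanes of the hidden nodes.

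The work that followed [15] concentrated on exact classification. Gibson [7] characterized the classifiable sets on a compact planar domain in the absence of multiple intersection points, and Sweatman, Gibson and Mulgrew [14] treated higher dimensions. Brightwell, Kenyon and Paugam-Moisy [3] analysed multiple intersection points and discovered a non-local obstruction, the critical cycle. These obstructions all exclude exact classification, but we shall see that their costs in hidden nodes differ greatly. For recent results on deeper threshold networks, see [8, 9].

For approximate classification, Cybenko [5] proved that every accuracy can be reached, and [15] quotes from [6] the general bound $O(\varepsilon^{-(N-1)/2})$. Barron [2], Makovoz [10] and Siegel [13] obtained power-law rates for classes of real-valued functions. None of these results determines the growth of $L_\varepsilon$ for a given set.

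We borrow several ideas. Our invariant is modelled on the order of a predicate of Minsky and Papert [11], with subtrees in place of sets of inputs. The logarithmic picture of a hyperplane arrangement is the Bergman complex of tropical geometry; see [1]. Hidden nodes are sampled at random, as in [2]. The rational numbers are generated as by Calkin and Wilf [4].

Section 2 introduces the notation. Section 3 states the results: the existence of the exponent (3.1), its values (3.2), the slowest unbounded growth (3.3) and the planar classification (3.4). Section 4 contains some concluding remarks. The proofs are collected in the Appendix.

## 2 Preliminaries

Let $\theta(t)=1$ for $t\ge0$ and $\theta(t)=0$ otherwise. A *net function* of size $L$ on $\mathbb R^N$ is a function $g=w_0+\sum_{r=1}^L w_r\,\theta\circ f_r$ with real $w_r$ and affine $f_r$. The corresponding 2-LP classifies the set $\{g\ge0\}$. A set is *polyhedral* if it is a finite union of finite intersections of open or closed half-spaces. The complement of $V$ is $V^*$.

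Let $V$ be polyhedral, and let $\Omega$ be a bounded polyhedral set of positive volume. We define $L_\varepsilon=L_\varepsilon(V,\Omega)$ as the least $L\ge1$ for which some net function $g$ of size $L$ satisfies
$$\operatorname{vol}\big((\{g\ge0\}\,\triangle\,V)\cap\Omega\big)\le\varepsilon .$$
We call $V$ *almost exact* if some net function has error $0$. For bounded $V$ we take for $\Omega$ a box containing $V$. Measuring the error on all of $\mathbb R^N$ then costs at most $2N$ more nodes. Throughout,
$$\lambda=\log(1/\varepsilon),\qquad \varepsilon\downarrow0 .$$

A *description* of $(V,\Omega)$ is a family of $m$ non-zero affine functions $\ell_i$, $i\in I$, called *forms* and including $\ell_0=1$, such that $V$ and $\Omega$ are unions of cells up to null sets. Here a *cell* is a non-empty set $\{x\mid\operatorname{sgn}\ell(x)=\sigma\}$ with $\sigma\in\{\pm1\}^I$. Let $\Sigma$ be the set of sign vectors of the cells in $\Omega$. Put $F(\sigma)=1$ if the cell belongs to $V$, and $F(\sigma)=-1$ otherwise. We write $\sigma_A$ for the restriction of $\sigma$ to $A\subseteq I$, and $\sigma^S=\prod_{i\in S}\sigma_i$.

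Let $X\subseteq\mathbb R^I$ be the span of the vectors $\ell(x)$, and let $X_D=\{z\in X\mid z_j=0\text{ for }j\in D\}$. Since $\Omega$ is bounded, the forms span all affine functions. Every $z\in X$ with $z_0>0$ equals $z_0\ell(x)$ for a unique point $x=x(z)$. For $x$ in a cell we put $u_i(x)=\log|\ell_i(x)|$. The *spread* of a vector $u$ is $\max u_i-\min u_i$.

A *block* of an ordered partition $P$ of $I$ is recorded as a pair $(A,D)$, where $A$ is the part itself and $D$ is the union of the later parts. A *witness* for $(A,D,\sigma_A)$ is a vector $v\in X_D$ with $\operatorname{sgn}v_A=\sigma_A$. The pair $(P,\sigma)$ is *feasible* if $\sigma\in\Sigma$ and every block has a witness. The witnesses are linearly independent, so $P$ then has at most $N+1$ blocks.

**Lemma 1** *There is a constant $t_0\ge1$ such that, for all $P$ and all $\sigma\in\Sigma$, the following are equivalent.*

*(i) $(P,\sigma)$ is feasible.*

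*(ii) At some point of the cell $\sigma$ we have $u_i-u_j>t_0$ whenever $i$ lies in an earlier block than $j$.*

*(iii) Along some sequence in the cell, all these differences tend to infinity.*

In particular, two forms lie in the same block if the absolute value of their ratio is bounded away from $0$ and $\infty$ on the cell.

## 3 Main results

### 3.1 The exponent of a polyhedral set

A *tree* of depth $K$ is a sequence $T=(P_1,\dots,P_K)$ of ordered partitions of $I$. Each $P_k$ arises from $P_{k-1}$ by splitting every block into one or more consecutive blocks, its children. The root $P_0$ has the single block $I$.

We identify $T$ with its set of blocks on the levels $1,\dots,K$, each labelled by its level. The blocks on level $K$ are the *leaves*. A *subtree* is a subset of a tree that contains the parent of each of its blocks on a level $k\ge2$. A *state* is a pair $(T,\sigma)$ with $(P_K,\sigma)$ feasible.

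A *mask* is a function on states of the form
$$(T,\sigma)\mapsto \mathbf 1[\tau\subseteq T]\,\sigma^S ,$$
where $\tau$ is a subtree, $|S|$ is odd, and $S$ is contained in the union of the level-$K$ blocks of $\tau$. Its *size* is the number $|\tau|$ of blocks. A function $f$ *represents* $F$ if $F(\sigma)f(T,\sigma)>0$ on all states.

Let $d_K$ be the least $d$ such that a linear combination of masks of size at most $d$ represents $F$. Finding $d_K$ amounts to solving finitely many finite systems of linear inequalities.

For odd $|S|$, the product $\sigma^S$ is a sum of masks of size at most $K\min(|S|,N+1)$: sum over the possible unions of paths to the leaves that meet $S$. Since $\sigma_0=1$, every function of $\sigma$ is a combination of such odd products. Hence $K\le d_K\le(N+1)K$.

**Theorem 1** *Let $V$ be polyhedral and let $\Omega$ be a bounded polyhedral set of positive volume. There is a number $\alpha=\alpha(V,\Omega)\in[0,N]$ such that*
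$$L_\varepsilon=\lambda^{\alpha+o(1)} .$$
*For every description with $m$ forms and every $K\ge1$,*
$$\Big|\,\alpha-\frac{d_K-K}{K+1}\Big|\le\frac{2m}{K+1}. \tag{1}$$

Thus $d_K=(1+\alpha)K+O(1)$. If the forms have rational coefficients, (1) computes $\alpha$ to any prescribed accuracy. For bounded $V$ we write $\alpha(V)$.

The idea is the following. The tree of a point records how the numbers $u_i(x)$ cluster at $K$ successive resolutions. The output of one hidden node is decided by a subtree, and the fraction of all scales at which the node can use a given subtree decreases exponentially with the size of that subtree.

A *twist* consists of a hyperplane and two balls in $\Omega$ centred on it. Up to null sets, the hyperplane cuts each ball into a half in $V$ and a half in $V^*$, and the two halves in $V$ lie on opposite sides. This is the obstruction of [15, Theorem 3], which we can now quantify.

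**Corollary 1** *If $V$ has a twist, then $\alpha\ge1$.*

### 3.2 The values of the exponent

**Theorem 2** *If $\alpha$ is the exponent of a bounded polyhedral set in $\mathbb R^N$, then $\alpha+1$ and $\alpha/(1+\alpha)$ are exponents of bounded polyhedral sets in $\mathbb R^{N+2}$. Consequently, every non-negative rational number is the exponent of a bounded polyhedral set.*

The exponent $1$ occurs in the plane (Section 3.4), so the exponent $1/k$ occurs in $\mathbb R^{2k}$. Fractions arise when a network has two ways of classifying a point, one becoming cheaper and the other dearer as the point approaches a face.

### 3.3 The gap between exact and approximate classification

**Theorem 3** *Let $V$ and $\Omega$ be as in Theorem 1. If $V$ is not almost exact, then $L_\varepsilon\ge c\log\lambda$ for some $c>0$ and all small $\varepsilon$.*

This bound is nearly attained under a local separability condition.

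**Theorem 4** *Suppose that $(V,\Omega)$ has a description with the following property. For every ordered partition $P$ with two blocks there is a $w^P\in\mathbb R^I$ such that $F(\sigma)\,w^P\!\cdot\sigma>0$ whenever $(P,\sigma)$ is feasible. Then $L_\varepsilon=O(\log\lambda\cdot\log\log\lambda)$.*

### 3.4 The four rates in the plane

Inclusions in this section are meant up to null sets. A *bow-tie* is a point that is the apex of two pairs of opposite circular sectors, one pair in $V$ and one in $V^*$; compare [3]. A *crossing* is a bow-tie whose four sectors all border on one line. A set with a crossing also has a twist.

**Theorem 5** *Every bounded polyhedral set $V\subseteq\mathbb R^2$ falls under exactly one of the following cases, and each case occurs.*

*(i) $V$ is almost exact. Then $L_\varepsilon$ is bounded.*

*(ii) $V$ is not almost exact, but has no twist and no bow-tie. Then $c\log\lambda\le L_\varepsilon\le C\log\lambda\cdot\log\log\lambda$ for small $\varepsilon$, with constants $c,C>0$.*

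*(iii) $V$ has a twist or a bow-tie, but no crossing. Then $L_\varepsilon=\lambda^{1+o(1)}$.*

*(iv) $V$ has a crossing. Then $L_\varepsilon=\lambda^{2+o(1)}$.*

Both planar examples of [15] have a twist. On a box containing the twist, the bound $O(\lambda)$ for the first example is therefore optimal up to a factor $\lambda^{o(1)}$. The bound $O(1/\varepsilon)$ for the second can be replaced by $\lambda^{2+o(1)}$. We also obtain the rate for the sorting problem, which motivated [15].

**Corollary 2** *Let $1<k<N$, let $\Omega=[0,1]^N$, and let $V$ be the set where $x_1$ is the $k$-th smallest coordinate. Then $\alpha=2$.*

## 4 Concluding remarks

For a given bounded polyhedral set we have determined the minimal number of hidden nodes up to a factor $\lambda^{o(1)}$. The results are asymptotic in $\varepsilon$ for a fixed set, and the constants may be large. They concern hard limiting nodes and disregard null sets. We do not know whether the exponent is always rational, or whether non-integer exponents occur in $\mathbb R^3$.

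## Appendix

Unless stated otherwise, constants may depend on the description and on $K$, but not on $\varepsilon$. We write $P_t(u)$ for the ordered partition obtained by sorting the $u_i$ in decreasing order and cutting at every gap larger than $t$. We put $\operatorname{sgn}0=0$, so that $\operatorname{sgn}t=\theta(t)-\theta(-t)$ costs two hidden nodes.

**Proof of Lemma 1**

Assume (i), with witnesses $v_1,v_2,\dots$, and put $z=\sum_s\delta^sv_s$. For $i$ in the $s$-th block, $z_i=\delta^s(v_{s,i}+O(\delta))$. Letting $\delta\downarrow0$ gives (iii), which implies (ii).

Since $\max_{j\in D}|z_j|$ is a norm on $X/X_D$, there is a $C$ with $\operatorname{dist}_\infty(z,X_D)\le C\max_{j\in D}|z_j|$ for all $z\in X$ and all $D$. Take $t_0\ge\log C$. Under (ii), a point of $X_D$ nearest to $\ell(x)$ is then a witness for the block $(A,D)$. □

### Two tools

The first tool produces hidden nodes. Fix $S\subseteq I$ of odd cardinality $s$, and fix $i_0\in S$. For $z\in\mathbb R^I$ without zero coordinates, put $\sigma=\operatorname{sgn}z$ and $u_j=\log|z_j/z_{i_0}|$. We regard $u$ as a point of $\mathbb R^{m-1}$. An *$S$-box* is a product $\prod_{j\ne i_0}[b_j,c_j)$ with integer end points and with $c_j=b_j+1$ for $j\in S$.

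**Lemma 2** *Let $0<\delta<1$. There are $R,C$ depending only on $m$ and $\delta$, and $C_0$ depending only on $m$, such that the following holds. Let $p:\mathbb R^{m-1}\to[-1,1]$ be constant on each of at most $W$ disjoint $S$-boxes, $W\ge2$, and zero elsewhere. Then some linear combination $g$ of at most $CW\log W$ functions $\operatorname{sgn}(a\cdot z)$ satisfies, for all $z$ without zero coordinates,*
$$|g(z)-\sigma^Sp(u)|\le\delta+C_0\sup_{\|u'-u\|_\infty\le R}|p(u')-p(u)| . \tag{2}$$

**Proof**

In this proof the constants implied by $O(\cdot)$ depend only on $m$. Let $\omega$ be uniform on $[0,1]^I$. For $q\in\mathbb Z^I$ with $q_{i_0}=0$, define
$$\Phi_q(z)=2^{-m}\sum_{\eta\in\{\pm1\}^I}\eta^S\operatorname{sgn}\Big(\sum_j\eta_je^{\omega_j-q_j}z_j\Big).$$
For an $S$-box $E$, let $G_E=\sum_q\pm\Phi_q$. Here $q_j=b_j$ for $j\in S\setminus\{i_0\}$, while $q_j\in\{b_j,c_j\}$ for $j\notin S$, with a factor $-1$ for each such $j$ with $q_j=b_j$. By telescoping, $G_E$ is the sum of the $G_{E'}$ over the unit cubes $E'\subseteq E$.

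Substituting $\eta_j\sigma_j$ for $\eta_j$ gives $\Phi_q(z)=\sigma^S\Phi_q(|z|)$. In the first two steps we therefore assume $z_j=e^{u_j}$.

*Localization.* Suppose that $u_j-q_j\le u_i-q_i-t$ with $i\ne j$. Except with probability $O(e^{-t})$, deleting the $j$-th term then changes none of the signs in $\Phi_q$. Indeed, given $\eta$ and the other coordinates of $\omega$, a change confines $\omega_i$ to an interval of length $O(e^{-t})$. If the term can be deleted and $j\in S$, then $\Phi_q=0$, because reversing $\eta_j$ reverses $\eta^S$.

Let $E'$ be a unit cube at sup-distance $t>0$ from $u$, the distance being attained in coordinate $j$. If $u_j$ lies above the interval of $E'$, delete the term $i_0$; then all $\Phi_q$ in $G_{E'}$ vanish. If $u_j$ lies below it, delete the term $j$; then the $\Phi_q$ vanish if $j\in S$, and cancel in pairs if $j\notin S$. Hence
$$\mathbb E|G_{E'}(z)|=O\big(e^{-\operatorname{dist}(u,E')}\big). \tag{3}$$

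*Total mass.* Let $\kappa(w)=2^{-s}\sum_{\eta\in\{\pm1\}^S}\eta^S\operatorname{sgn}(\eta\cdot w)$, a function homogeneous of degree $0$. Sum $\mathbb EG_{E'}$ over all unit cubes. The sums in the directions $j\notin S$ telescope. By localization, only the corner with $q_j\to+\infty$ for all $j\notin S$ survives. The remaining sums combine with the expectation to give
$$\sum_{E'}\mathbb EG_{E'}=\kappa_s:=\int_{(0,\infty)^{s-1}}\kappa(1,w)\prod_j\frac{dw_j}{w_j}.$$
The integral converges absolutely, again by localization.

We show that $\kappa_s\neq0$. Since $s$ is odd, the formula $\operatorname{sgn}t=\frac2\pi\int_0^\infty\sin(rt)\,dr/r$ gives
$$\kappa(w)=(-1)^{(s-1)/2}\,\frac2\pi\int_0^\infty\prod_{j\in S}\sin(rw_j)\,\frac{dr}r .$$
Integrate this over $[e^{-M},e^M]^S$ against $\prod dw_j/w_j$. The truncated $r$-integrals are uniformly bounded, so the integrations may be interchanged. With $\operatorname{Si}(r)=\int_0^r\sin t\,dt/t$, we obtain
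$$2M\kappa_s+o(M)=\pm\frac2\pi\int_0^\infty\big(\operatorname{Si}(re^M)-\operatorname{Si}(re^{-M})\big)^s\,\frac{dr}r=\pm2M\Big(\frac\pi2\Big)^{s-1}+O(1).$$
The last step uses $\operatorname{Si}(r)=O(r)$ and $\operatorname{Si}(r)=\pi/2+O(1/r)$. Thus $|\kappa_s|=(\pi/2)^{s-1}$.

Put $\bar g=\kappa_s^{-1}\sum_Ep(E)\,\mathbb EG_E$. Then
$$\bar g-p(u)=\kappa_s^{-1}\sum_{E'}\big(p(E')-p(u)\big)\,\mathbb EG_{E'} .$$
By (3), $\bar g$ satisfies (2) with $\delta/3$ in place of $\delta$, provided $R$ is large.

*Sampling.* As a function of one $\omega_j$, each $G_E$ is a bounded step function with $O(1)$ jumps. Restricting each $\omega_j$ to $M_1$ equally spaced values therefore changes $\mathbb EG_E$ and $\mathbb E|G_E|$ by $O(1/M_1)$. For a suitable $M_1=O(W/\delta)$, this changes $\bar g$ by at most $\delta/3$ and keeps $\sum_E\mathbb E|G_E|=O(1)$.

Now replace each expectation by the mean of $M_2$ independent samples. For fixed $z$, the result is a sum of independent variables of size $O(1/M_2)$, with total variance $O(1/M_2)$. By Bernstein's inequality, it deviates from its mean by more than $\delta/3$ with probability at most $2\exp(-c\delta^2M_2)$.

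Only $O(WM_1^m)$ vectors $a$ can occur, and they produce $(W/\delta)^{O(1)}$ sign patterns on $\mathbb R^I$. The deviation depends on $z$ only through its pattern. A union bound shows that $M_2=O(\delta^{-2}\log(W/\delta))$ suffices for all $z$ at once. □

The second tool turns a small error into correctness on a finite set.

**Lemma 3** *There is a constant $C$ such that the following holds for $1\le n\le\lambda/C$. Let $Z\subseteq X$ consist of at most $e^n$ vectors $z$, each with $\operatorname{sgn}z\in\Sigma$ and with $\log|z|$ of spread at most $n$. Then there are at most $L_\varepsilon+1$ vectors $a_r$, and weights $w_r$, such that for all $z\in Z$ we have $a_r\cdot z\ne0$ and*
$$F(\operatorname{sgn}z)\sum_rw_r\operatorname{sgn}(a_r\cdot z)>0 .$$

**Proof**

The ball of radius $ce^{-n}$ around $x(z)$ lies in the cell of $z$. Take an optimal 2-LP. The vectors $y$ with $\|y\|<ce^{-n}$ for which some $x(z)+y$ is misclassified fill a volume of at most $e^n\varepsilon$. For large $C$, this is less than the volume of the ball.

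Hence a translate of the 2-LP classifies every $x(z)$ correctly, with no $x(z)$ on one of its hyperplanes. Absorb constant nodes into the bias, and raise the bias slightly to make the inequalities strict. Finally use $\theta=(1+\operatorname{sgn})/2$ away from $0$, and $1=\operatorname{sgn}z_0$. □

We apply Lemma 3 to sums of witnesses taken from *grids*. The witnesses of a triple $(A,D,\sigma_A)$ form an open subset of $X_D$. If it is non-empty, fix a closed cube in it, using the opposite cube for $-\sigma_A$. Place in this cube a regular grid with $M$ points along each axis.

For $a\in\mathbb R^I$, let $\beta_a(D)\in[-\infty,\infty)$ be the logarithm of the norm of $z\mapsto a\cdot z$ on $X_D$. It does not increase when $D$ grows. Along some axis of the grid, consecutive values of $a\cdot v$ differ by at least a constant times $e^{\beta_a(D)}/M$. So, for a uniformly chosen grid point $v$ and every real $y$,
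$$|a\cdot v|=O(e^{\beta_a(D)}),\qquad \Pr\big[\,|y+a\cdot v|<ce^{\beta_a(D)}/M\,\big]\le1/M . \tag{4}$$

### Proof of Theorem 1

We show that, for every $K$ and all small $\varepsilon$,
$$c\,\lambda^{(d_K-K-m)/(K+1)}\le L_\varepsilon\le C\,\lambda^{(d_K-K+2m)/(K+1)} . \tag{5}$$
The upper and lower limits of $\log L_\varepsilon/\log\lambda$ then differ by at most $3m/(K+1)$ for every $K$. Hence they coincide, and the theorem follows.

**The upper bound.** Outside a subset of $\Omega$ of volume $O(\varepsilon^2)$, all $|\ell_i|$ are at least $\varepsilon^2$. It therefore suffices to classify the points at which $u$ has spread at most $3\lambda$. Let $B=\lceil(3\lambda)^{1/(K+1)}\rceil$.

For $\rho$ uniform on $[1,2]$, let $T_\rho(u)$ be the tree whose level $k$ is $P_t(u)$ with $t=\rho B^{K+1-k}$. By Lemma 1, $(T_\rho(u(x)),\operatorname{sgn}\ell(x))$ is a state once $B\ge t_0$. Take a representation $f$ of $F$ by masks of size at most $d_K$, scaled so that $Ff\ge1$. Averaging over $\rho$ gives
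$$F(\sigma)\sum_{\tau,S}w_{\tau,S}\,\sigma^Sp_\tau(u)\ge1,\qquad p_\tau(u)=\Pr[\tau\subseteq T_\rho(u)] .$$
The coefficients do not depend on $\varepsilon$. So it is enough to approximate each $\sigma^Sp_\tau(u)$ within a small constant.

Fix a mask and an index $i_0\in S$, and normalize $u_{i_0}=0$. Let $h(j)$ be the deepest level on which $j$ lies in a block of $\tau$, or $0$ if there is none. Put $r_j=B^{\max(K-h(j),1)}$. We claim that
$$|u_j-u'_j|\le\zeta r_j\ \text{ for all }j\quad\Longrightarrow\quad|p_\tau(u)-p_\tau(u')|=O(\zeta). \tag{6}$$

Consider the inequalities $u_i-u_j>\rho B^{K+1-k}$ with $1\le k\le K$ and $h(i),h(j)\ge k-1$. For these, $r_i,r_j\le B^{K+1-k}$. Outside a set of $\rho$ of measure $O(\zeta)$, each of them therefore holds for $u$ if and only if it holds for $u'$. They determine how the root and the blocks of $\tau$ are split. Induction on the level gives (6).

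Divide $\mathbb R^{m-1}$ into a grid of boxes with sides $r_j/B$. These are $S$-boxes, since $h(j)=K$ for $j\in S$. Keep the boxes that contain a point $u$ with $\|u\|_\infty\le2B^{K+1}$ and $p_\tau(u)>0$. On each kept box let $p$ equal one of the values of $p_\tau$ there, and let $p=0$ elsewhere. By (6) and Lemma 2, we approximate $\sigma^Sp_\tau(u)$ within $\delta+O(R/B)$ at all relevant points.

It remains to count the kept boxes. Order $I$, starting with $i_0$. Let $h'(j)$ be the deepest level on which $j$ shares a block of $\tau$ with an earlier index, or $0$ if there is none. Counting every block at its first index gives
$$\sum_{j\ne i_0}\big(h(j)-h'(j)\big)=|\tau|-K .$$

At a point $u$ as above, $u_j$ lies within $O(B^{K+1-h'(j)})$ of an earlier coordinate $u_i$ with $h(i)\ge h'(j)$. Given the grid intervals of the earlier coordinates, this leaves $O(B^{h(j)-h'(j)+2})$ intervals for $u_j$. Hence $W=O(B^{|\tau|-K+2m-2})$ and $W\log W=O(B^{d_K-K+2m})$, as required.

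**The lower bound.** Put $d=d_K-K-m$. We may assume $d\ge1$. Let $B=\lfloor c\lambda^{1/(K+1)}\rfloor$ with $c$ small, and let $M=B^{mK+1}$. Suppose that $L_\varepsilon+1\le B^d$. We shall represent $F$ by masks of size less than $d_K$, which is a contradiction.

*Step 1: a random point for every state.* Choose witnesses $v(A,D,\sigma_A)$ uniformly from their grids. The choices are independent, except that $v(A,D,-\sigma_A)=-v(A,D,\sigma_A)$. For $1\le k\le K$ and $0\le r<m$, choose $\xi(k,r)$ independently and uniformly from $\{2r+1/B,\,2r+2/B,\dots,2r+1\}$.

For a block $b$ of $T$ on level $k$, reached by the path $(A_1,D_1),\dots,(A_k,D_k)=b$, put
$$t(b)=\sum_{l\le k}B^{K+1-l}\,\xi(l,|D_l|).$$
For a state $(T,\sigma)$, put
$$z(T,\sigma)=\sum_{b=(A,D)\in P_K}e^{t(b)}\,v(A,D,\sigma_A).$$

If a leaf $b$ precedes a leaf $b'$, the first level on which their paths differ shows that $t(b)-t(b')\ge B/2$. Hence $\operatorname{sgn}z(T,\sigma)=\sigma$, and $\log|z|$ has spread $O(B^{K+1})$. The set $Z$ of all possible values of these vectors has $B^{O(1)}$ elements.

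Apply Lemma 3 to $Z$. The resulting vectors $a_r$ do not depend on the random choices. Let $a$ be one of them.

*Step 2: live blocks.* Give the block $b=(A,D)$ the score $s(b)=t(b)+\beta_a(D)$. The largest score on each level is finite, since $\beta_a(\emptyset)$ is finite. Call a block on level $k$ *live* if its score is within $\Delta_k=B^{K-k}\log^2B$ of the largest score on that level.

Let $b$ lie on level $k<K$. Each child of $b$ has score at most $s(b)+2mB^{K-k}$, and the last child has score at least $s(b)$. Since $\Delta_k\ge\Delta_{k+1}+2mB^{K-k}$, the parent of a live block is live. So the live blocks form a subtree $\tau(T)$ that meets every level.

Let $\hat\tau(T)$ consist of all children of the root and of live blocks. Its non-live members are pairwise disjoint, and they are disjoint from a live leaf. Hence $|\hat\tau(T)|\le|\tau(T)|+m-1$.

The live blocks on a level are determined by the scores of the children of the live blocks on the previous level. By induction on the level,
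$$\hat\tau(T)\subseteq T'\quad\Longrightarrow\quad\tau(T')=\tau(T)\ \text{ and }\ \hat\tau(T')=\hat\tau(T). \tag{7}$$

*Step 3: there are few live blocks.* Fix $T$ and a subtree with $j_k\ge1$ blocks on level $k$, all of finite score. Distinct blocks on one level have distinct $|D|$. So, given the $\xi$ of the earlier levels, the $j_k$ scores are independent. Each is uniform on $B$ values with spacing $B^{K-k}$.

These scores lie within $\Delta_k$ of each other with conditional probability $O((\log^2B/B)^{j_k-1})$. Multiplying over the levels and summing over the subtrees gives
$$\Pr\big[\,|\tau(T)|-K>d\,\big]=O\big((\log^2B/B)^{d+1}\big)=o(B^{-d}).$$

*Step 4: the live leaves decide.* Fix a state and all $\xi$, and let $s^*$ be the largest score of a leaf. By (4), the non-live leaves contribute $O(e^{s^*-\log^2B})$ to $a\cdot z(T,\sigma)$.

Apply (4) to the witness of a leaf with score $s^*$, conditioning on the other witnesses. With probability at least $1-1/M$, the total contribution of the live leaves is at least $ce^{s^*}/M$ in absolute value. It then determines the sign of $a\cdot z(T,\sigma)$.

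*Step 5: conclusion.* There are $O(1)$ states and at most $B^d\le M/B$ vectors $a_r$. We can therefore fix the random choices so that the events of Steps 3 and 4 are favourable for all of them. Then $|\hat\tau(T)|\le K+d+m-1<d_K$. By (7),
$$\operatorname{sgn}\big(a\cdot z(T,\sigma)\big)=\sum_{\hat\tau}\mathbf 1[\hat\tau\subseteq T]\,\phi_{\hat\tau}(\sigma).$$
The sum runs over the distinct subtrees $\hat\tau(T')$ of states, and $\phi_{\hat\tau}$ is the sign of the contribution of the live leaves.

The function $\phi_{\hat\tau}$ depends only on the signs in the live leaves, and it is odd; we set it to $0$ on patterns without witnesses. It is thus a combination of odd products of these signs. So $\sum_rw_r\operatorname{sgn}(a_r\cdot z(T,\sigma))$ is a combination of masks of size less than $d_K$ that represents $F$. This contradiction proves (5). □

### Proof of Corollary 1

Take a description in which exactly one form $\ell_i$ defines the hyperplane of the twist. Put $D=\{i\}$ and $A=I\setminus D$, and consider the tree with the parts $A,D$ on every level.

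A mask of size less than $2K$ that is non-zero on this tree contains only one leaf. On this tree, a combination of such masks therefore has the form $\phi(\sigma_A)+w\sigma_i$. Each ball of the twist yields two feasible sign vectors that differ only in $\sigma_i$. One ball forces $w>0$ and the other forces $w<0$. Hence $d_K\ge2K$. □

### Proof of Theorem 2

We begin with two remarks.

(a) Suppose that, up to a null set, $\Omega$ is the part of a box $Q$ on which finitely many net functions vanish. These take finitely many values, so a generic combination $g_0$ of them has the same zero set. The bounded set $(V\cap\Omega)\cup\{x\in Q\mid g_0(x)>0\}$ has exponent $\alpha(V,\Omega)$. Indeed, it agrees with $V$ on $\Omega$, and a large multiple of $g_0$ can be added to any net function. So it suffices to construct pairs $(V',\Omega')$ with domains of this kind.

(b) A tree on a larger index set restricts to a tree on $I$, by intersecting its blocks with $I$ and dropping the empty ones. Every subtree of the restriction lifts to a unique subtree of the same size. A mask evaluated on the restriction is therefore a sum of masks of the same size.

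Let $V$ lie in a closed box $Q\subseteq\mathbb R^N$. Take a description of $(V,Q)$ in which only $\ell_0$ is constant. Primes refer to the new pairs.

**The exponent $\alpha+1$.** Let
$$\Gamma=\{y\in[-1,1]^2\mid |y_1|>2|y_2|\text{ or }|y_2|>2|y_1|\}.$$
This set is cut out by the two equations $\operatorname{sgn}(y_1\pm2y_2)=\operatorname{sgn}(2y_1\pm y_2)$. On $\Omega'=Q\times\Gamma$, define $F'=F\chi$, where $\chi(y)=\operatorname{sgn}(y_1+y_2)\operatorname{sgn}(y_1-y_2)$. Add to the description the forms $1\pm y_1$ and $1\pm y_2$, and the set $J$ of the six linear forms just used.

A new state restricts to an old one by Lemma 1. The forms $y_1\pm y_2$ always share a leaf, since the absolute value of their ratio lies in $[1/3,3]$ on $\Gamma$. Multiplying an old representation by $\chi$ thus adds at most one path to each mask. Hence $d'_K\le d_K+K$.

Conversely, take an old state and a sequence as in Lemma 1(iii). Let $y\to0$ much faster, in one of the directions $\eta=\pm(1,0),\pm(0,1)$. This gives four new states with a common tree. In it, the forms $1\pm y_j$ accompany $\ell_0$, and $J$ is the last block on every level.

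If $f'$ represents $F'$, then the sum of $\chi(\eta)f'$ over these four states represents $F$. A mask cancels in this sum if $S\cap J$ is empty or has odd cardinality. Any other mask that contributes contains all $K$ copies of $J$, and $|S\setminus J|$ is odd. Since $\operatorname{sgn}(1\pm y_j)=\sigma_0$, it becomes a multiple of an old mask with $K$ fewer blocks.

Hence $d'_K=d_K+K$, and $\alpha'=\alpha+1$.

**The exponent $\alpha/(1+\alpha)$.** Choose $b\in\mathbb R^N$ such that no $\ell_i$ vanishes on $Q\pm b$, and such that $Q^+=Q$ and $Q^-=Q+b$ have disjoint projections on every axis. For $i\ne0$, put $\ell_i^+=\ell_i$ and $\ell_i^-(x)=\ell_i(x-b)$.

Enumerate $\Sigma$ as $\sigma(1),\dots,\sigma(r)$. For $x\in Q^\mu$, $\mu=\pm$, let $\nu(x)$ be the number of the sign vector of the forms $\ell_0,\ell^\mu_i$ at $x$. Define
$$\Gamma_\nu=\{y\mid 0<y_1<1,\ 3\nu+1<y_2/y_1<3\nu+2\},$$
$$\Omega'=\{(x,y)\mid x\in Q^+\cup Q^-,\ y\in\Gamma_{\nu(x)}\},\qquad F'=\mu F(\sigma(\nu)).$$
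Thus the two copies of $Q$ carry opposite labels, and the direction of $y$ repeats the cell of $x$.

Remark (a) applies. The conditions $x\in Q^+\cup Q^-$ and $y\in\bigcup\Gamma_\nu$ are equations between step functions of single coordinates or of $y_2/y_1$. Given these, $y\in\Gamma_{\nu(x)}$ says that each $\sigma_i(\nu(x))$, $i\ne0$, equals a step function of $y_2/y_1$. Moreover, $\sigma_i(\nu(x))$ is $\operatorname{sgn}\ell_i^++\operatorname{sgn}\ell_i^-$ plus a constant depending on $\mu$.

The new description consists of $I'=\{\ell_0,\ell_i^\pm\}$, the form $1-y_1$, and the set $J$ of the forms $y_1$ and $y_2-jy_1$, $0\le j\le3r+2$. We claim that
$$0\le d'_K-\max_{0\le h<K}\big(h+\min(K,d_{K-h})\big)\le1 . \tag{8}$$

For the upper estimate, take a new state, and let $h$ be the last level on which $I'$ lies in one block. Let $\pi$ be the path of $\ell_0$ down to level $\min(h+1,K)$. Every state contains exactly one path of this kind. We may therefore treat each $\pi$ separately, using masks that contain $\pi$.

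If $h=K$, then $F'$ is a function of the signs in the leaf of $\ell_0$, and size $K$ suffices. If $h<K$, then $\pi$ determines $\mu$, because only forms $\ell_i^\mu$ of $I'$ can leave the block of $\ell_0$. There are now two ways to represent $F'$.

1. The forms $y_1$ and $y_2-3jy_1$ always share a leaf, and every function of $\nu$ is a linear combination of their signs. This gives masks of size at most $h+1+K$.
2. The levels $h+1,\dots,K$, restricted to $\{\ell_0,\ell_i^\mu\}$, form an old state of depth $K-h$. By (b), this gives masks of size at most $h+1+d_{K-h}$.

For the lower estimate, fix $h<K$. Take an old state of depth $K-h$, and a sign $\mu$. Let $x$ follow a sequence as in Lemma 1(iii), placed in $Q^\mu$. Let $y\to0$ much faster along a fixed ray of $\Gamma_\nu$.

This gives a new state with the following tree. The set $J$ is the last block on every level. On the levels $1,\dots,h$, all other forms make up one block. Below level $h$ the tree follows the old one, with $\ell_i^{-\mu}$ and $1-y_1$ accompanying $\ell_0$.

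If $f'$ represents $F'$, then its value for $\mu=+$ minus its value for $\mu=-$ represents $F$. Suppose that $d'_K<K+h$, and consider a mask of an optimal $f'$ that is non-zero on one of these states.

- If $S$ meets $J$, the mask contains the $K$ copies of $J$ and fewer than $h$ other blocks. Then $S\subseteq J$, the mask does not depend on $\mu$, and it cancels.
- Otherwise the mask contains the $h$ top blocks of $\ell_0$. For fixed $\mu$, the accompanying forms have constant signs $\pm\sigma_0$. So the mask is zero or, up to sign, an old mask with at least $h$ fewer blocks.

Hence $d_{K-h}\le d'_K-h$, which completes the proof of (8).

Divide (8) by $K$ and use $d_k=(1+\alpha)k+O(1)$. This gives
$$1+\alpha'=\max_{0\le t\le1}\Big(t+\min\big(1,(1+\alpha)(1-t)\big)\Big)=1+\frac{\alpha}{1+\alpha}.$$

Finally, an interval has exponent $0$. A fraction $p/q>0$ arises from $(p-q)/q$ by the first operation if $p\ge q$, and from $p/(q-p)$ by the second if $p<q$. Induction on $p+q$ finishes the proof. □

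### Proof of Theorem 3

Suppose that $L_\varepsilon+1<c\log\lambda$ for a sufficiently small constant $c$ and some sufficiently small $\varepsilon$. We show that $V$ is almost exact.

*Step 1: an unused scale.* Let $M=\lceil\lambda\rceil$, and let $t$ range over the powers of $5m$ in $[\lambda^{1/3},\lambda^{2/3}]$. Apply Lemma 3 to all vectors
$$z=\sum_{(A,D)\in P}e^{t|D|}\,v(A,D,\sigma_A),$$
with $(P,\sigma)$ feasible and with witnesses from the grids. Normalize the resulting vectors so that $\beta_{a_r}(\emptyset)=0$.

By (4), we can fix the witnesses, odd in $\sigma_A$, such that $|a_r\cdot v|\ge c'e^{\beta_{a_r}(D)}/M$ for all $r$. The intervals $[-2mt,-t/2]$ are disjoint, and their number is of order $\log\lambda$. There are at most $2^m(L_\varepsilon+1)$ numbers $\beta_{a_r}(D)$. So we can fix a $t$ whose interval contains none of them.

Let $(A,D)$ be the first block of $P$ with $\beta_{a_r}(D)>-t/2$. Its term in $a_r\cdot z$ has absolute value at least $c'e^{t|D|-t/2}/M$. All other terms are $O(e^{t|D|-t})$. This block therefore determines the sign.

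It is the only block of $P$ with $\beta_{a_r}(A\cup D)\le-t/2<\beta_{a_r}(D)$, and this condition involves only $(A,D)$. Summing over $r$ and rescaling, we obtain odd functions $\phi_{A,D}$ such that
$$F(\sigma)\sum_{(A,D)\in P}\phi_{A,D}(\sigma_A)\ge1\qquad\text{for all feasible }(P,\sigma). \tag{9}$$

*Step 2: inclusion and exclusion.* For non-empty $J\subseteq I$, let $\operatorname{top}_P(J)$ be the first non-empty intersection of $J$ with a part of $P$. We have $(A,D)\in P$ if and only if $\operatorname{top}_P(A\cup D)=A$ and every $j\notin A\cup D$ lies in an earlier block than $A$.

For each such $j$, write $\mathbf 1[\text{earlier}]=1-\mathbf 1[\text{same block}]-\mathbf 1[\text{later}]$, and expand the product. The sum in (9) becomes
$$\sum_J\psi_J\big(\operatorname{top}_P(J),\,\sigma_{\operatorname{top}_P(J)}\big),$$
where each $\psi_J$ is odd in its second argument.

*Step 3: smoothing.* Now let $t$ be random, with $\log t$ uniform on $[\log t_0,\log t_0+H]$. For $z\in\mathbb R^J\setminus\{0\}$, let $A_t(z)$ be the first part of $P_t(\log|z|)$, with $\log0=-\infty$. Define
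$$\Psi_J(z)=\mathbb E\,\psi_J\big(A_t(z),\operatorname{sgn}z_{A_t(z)}\big).$$
For fixed $z$ and all but finitely many $t$, the integrand is constant near $z$. Hence $\Psi_J$ is continuous. It is also odd and positively homogeneous of degree $0$.

Let $x$ lie in a cell $\sigma\in\Sigma$, and put $z=\ell(x)$, $u=u(x)$ and $P=P_t(u)$. Then $(P,\sigma)$ is feasible. Moreover, $A_t(z_J)=\operatorname{top}_P(J)$ for all $J$, unless some $|u_i-u_j|$ lies in $(t,mt]$. That event has probability $O(1/H)$. For large $H$, (9) therefore gives
$$F(\sigma)\sum_J\Psi_J(z_J)\ge\tfrac12$$
at all points of all cells of $\Omega$.

We now use a classical fact; see [12]. On a sphere, the transform $h\mapsto\int\operatorname{sgn}(a\cdot z)h(a)\,da$ multiplies every spherical harmonic of odd degree by a non-zero constant. The Riemann sums of these integrals converge uniformly in $z$. Since the odd harmonics span a dense subspace of the odd continuous functions, every $\Psi_J$ is a uniform limit of combinations of functions $\operatorname{sgn}(a\cdot z)$. (For $|J|=1$ this is trivial.)

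Thus a single net function has the sign $F$ on all cells of $\Omega$. □

### Proof of Theorem 4

Scale the weights so that $F(\sigma)\,w^P\!\cdot\sigma\ge1$. For a partition $P$ with parts $A,D$, put
$$\gamma_P(u)=\max\big(0,\ \min_{i\in A}u_i-\max_{j\in D}u_j-t_0\big).$$
The sum $\gamma=\sum_P\gamma_P$ differs from the spread of $u$ by at most $mt_0$. For an integer $H\ge mt_0$, put $p_P=\gamma_P/\max(H,\gamma)$ and $p_*=1-\sum_Pp_P\ge0$.

By Lemma 1, $p_P(u(x))>0$ implies that $(P,\sigma)$ is feasible. On all cells of $\Omega$ we therefore have
$$F(\sigma)\Big(p_*(u)F(\sigma)+\sum_Pp_P(u)\,w^P\!\cdot\sigma\Big)\ge1 .$$
The expression in brackets is a combination of terms $\sigma^Sp_*$ with $|S|$ odd and terms $\sigma_ip_P$. Its coefficients do not depend on $H$.

Normalize $u$ as in Lemma 2. The functions $p_*$ and $p_P$ have local Lipschitz constant $O(1/\max(H,\|u\|_\infty))$. The function $p_*$ is supported on $O(H^m)$ unit cubes.

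For the terms $\sigma_ip_P$ we have $S=\{i\}$, so every integer box is an $S$-box. Divide $[-H,H)^{m-1}$ into unit cubes. For $k\ge0$, divide the shell between the cubes of radii $2^kH$ and $2^{k+1}H$ into cubes of side $2^k$. Then $O(H^m\log\lambda)$ cubes cover $\|u\|_\infty\le4\lambda$, and $p_P$ varies by $O(1/H)$ on each.

Lemma 2 approximates every term within $\delta+O(R/H)$ at the points of spread at most $3\lambda$. Choose first $\delta$ small and then $H$ large, both independently of $\varepsilon$. Then $W=O(\log\lambda)$, and the result follows. □

### Proof of Theorem 5

Let $\Omega$ be a box containing the closure of $V$ in its interior. Use one form for each line of the description. The witnesses show that the feasible partitions with more than one block are the following.

- Parts $A,D$, where $D$ is one line. The feasible cells are those with an edge on this line.
- Parts $A,D$, where $D$ consists of all lines through an intersection point. The feasible cells are those with a corner at this point.
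- Parts $A_1,A_2,A_3$, where $A_2\cup A_3$ consists of all lines through an intersection point and $A_3$ is one of them. The feasible cells are the at most four cells with that corner and with an edge on that line. On these, $\sigma_{A_1}$ is constant, and $\sigma_{A_2},\sigma_{A_3}$ are fixed vectors multiplied by signs $s_2,s_3$.

*A twist or a bow-tie gives $\alpha\ge1$.* For a twist, this is Corollary 1. For a bow-tie, use the partition $A,D$ of its apex on every level. A combination of masks of size less than $2K$ is then a constant plus an odd function of $\sigma_D$. Opposite sectors have opposite $\sigma_D$. So the two pairs of sectors force the constant to be both positive and negative.

*A crossing gives $\alpha=2$.* Use its three-part partition on every level. A mask of size less than $3K$ contains at most two leaves, and $S$ meets exactly one of them in an odd number of indices. The mask therefore equals $0$, $\pm1$, $\pm s_2$ or $\pm s_3$. No combination of these has the sign of $F=\pm s_2s_3$. Hence $d_K=3K$.

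*Without a crossing, $\alpha\le1$.* For a tree with at most two leaves, use masks consisting of the whole tree. These have size at most $2K$.

Otherwise, let $\pi$ be the part of the tree down to the first level with three blocks. This level equals $P_K$. On its feasible cells, $F$ is not an exclusive-or of $s_2$ and $s_3$, so it is the sign of a linear function of $\sigma$. Each term of this function needs $\pi$ and one path down to a leaf. Hence $d_K\le2K+1$.

*Without twists and bow-ties, Theorem 4 applies.* Consider a line $\ell_i=0$. Let $F(e,\pm)$ be the values of $F$ on the two sides of an edge $e$ of this line. Wherever these values differ, $V$ lies on one and the same side $\mu$; if they never differ, take $\mu=1$. Then
$$F(e,+)+F(e,-)+\mu\sigma_i$$
has the sign $F$. It is linear in $\sigma$, because a step function along the line is a combination of the signs of the other forms.

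Next consider an intersection point. All pairs of opposite sectors on which $F$ agrees carry one and the same value $\mu$; if there are none, take $\mu=1$. For a sector $e$, the number
$$F(e)-F(-e)+\mu$$
has the sign $F(e)$. It is linear in $\sigma$, because an odd function of the sectors is a combination of the signs of the lines through the point.

Together with Theorems 1 and 3, this proves the four estimates and shows that the cases exclude each other.

*Examples.* A square belongs to case (i). The set $[0,1]^2\cup([2,3]\times[-1,0])$ belongs to case (iii), and $[0,1]^2\cup[-1,0]^2$ to case (iv).

For case (ii) we use a critical cycle, following [3]. Let the lines $H_1,H_2,H_3$ bound a triangle, and let $x_i=H_i\cap H_{i+1}$, with indices modulo $3$. At each $x_i$, place two small triangles on the same side of $H_i$. Their bases lie on $H_i$ and extend from $x_i$ in opposite directions. Make them so flat that they meet each other, and $H_{i+1}$, only in $x_i$. Let the twelve remaining edges lie on distinct lines. The union $V$ of the six triangles has no twist and no bow-tie.

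Suppose that a net function $g$ classifies $V$ up to a null set. Let $w_i$ be its jump across $H_i$, towards the side of the triangles based on $H_i$. For almost all small $y$, the sum $g(x_i+y)+g(x_i-y)$ is a constant $c_i$.

Take two points near $x_i$, in opposite directions along $H_i$, just inside the two triangles. They give $c_i+w_i\ge0$. The two corresponding points along $H_{i+1}$ lie in $V^*$ and give $c_i+w_{i+1}<0$. Hence $w_1>w_2>w_3>w_1$, which is impossible. □

### Proof of Corollary 2

The function $F$ is the sign of
$$1-\Big(\sum_{j>1}\operatorname{sgn}(x_1-x_j)-(2k-N-1)\Big)^2 .$$
After multiplying the terms of even degree by $\sigma_0$, this is a combination of products of one or three signs. Hence $d_K\le3K$ and $\alpha\le2$.

Conversely, fix $x_1\in[1/4,3/4]$, and fix $x_4,\dots,x_N$ with exactly $k-2$ of them below $x_1$. These choices have positive measure, so one of them gives a slice with error $O(\varepsilon)$. On the square of side $1/2$ centred at $(x_1,x_1)$, this slice of $V$ is a translate of one fixed planar set with a crossing. Theorem 5 gives $\alpha\ge2$. □
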